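# Pooling Games: The Price of Byzantine Robustness for Every Anonymous, Monotone and Continuous Fairness Criterion with Bounded Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

How much fairness must a distributed learning system give up in order to tolerate Byzantine users? We answer this question for large networks whose honest users have convex Lipschitz losses with values in $[0,1]$. We assume no similarity between users. The answer covers every fairness criterion that is anonymous, monotone and continuous, whether or not it is convex.

To each criterion and Byzantine fraction $\alpha$ we attach a number $V$, defined by finite games in which attackers can only hide among honest users. One protocol attains expected unfairness $V+\varepsilon$ against adaptive attacks, with polynomial communication for each fixed criterion and $\varepsilon$. Conversely, on worst-case domains and losses, every protocol that attains $V-\varepsilon$ with $m$ users needs $2^{\Omega(m)}$ bits. For convex criteria, no amount of communication suffices.

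We compute $V$ for several standard criteria. For $q$-FFL in norm form, with $\gamma m$ honest users excused and $\alpha+\gamma\le q/(q+1)$, it equals $\frac{\alpha}{q+1}\big(\frac{q}{\alpha+\gamma}\big)^{q/(q+1)}$. A reweighted gradient descent approaches this value at rate $O(1/\sqrt T)$.

## 1 Introduction

In distributed learning, a server trains one model for many users who keep their own data. When the data are heterogeneous, a model that is good on average can serve some users badly, so fair methods give more weight to users with high loss. When some users are Byzantine, a report of high loss may be a lie, so robust methods give such users less weight.

Zhou, Xu, Wang and Tian [1] combined a fair objective with norm-based screening in their H-nobs algorithm. They proved convergence under bounded gradient dissimilarity, asked how much fairness is lost to robustness, and studied that loss experimentally. We divide their question into three.

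The first question is "*What can Byzantine users do when the honest users need not resemble each other?*" The usual analyses measure an attack against the spread of the honest gradients. This spread can be large precisely when fairness matters, and it does not say how the harm is distributed among the users.

The second question is "*Can one method be optimal for all notions of fairness?*" The literature uses power means, tail averages and proportional fairness, among others. One may also excuse a few users or impose several requirements at once. Some of these criteria are not convex, and it is not evident that they share a theory.

The third question is "*Exactly how much does a given criterion lose?*" An answer needs a lower bound against all protocols, including those that keep a history or exchange messages other than gradients. It must also account for communication, since a server that collects the entire loss functions can sometimes do better.

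**Our contributions.** For bounded convex losses, we show that the worst attack on an efficient protocol is *pooling*. Byzantine users pose as honest users for whom the desired model is as bad as possible. Their claimed loss is then shared by everyone whom the server cannot tell apart from them. Our results are as follows.

- For every anonymous, monotone and continuous criterion, one protocol attains the pooling value $V$ up to any fixed error, with polynomial communication (Theorem 1). Any Byzantine fraction is allowed.
- In large networks, beating $V$ by a constant takes exponential communication in the worst case. If the criterion is convex, it is impossible (Theorem 2).
- In explicit parameter ranges, we find $V$ for $q$-FFL, tail averages, Nash welfare and proportional fairness (Theorems 3 and 4). For the first two, a memoryless aggregation rule is optimal.

## 2 Related work

### 2.1 Fairness in federated learning

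Common objectives include the worst user's loss [2], $q$-FFL [3], the average over the worst users [4], and Nash welfare, which leads to core stability [5]. Ditto [6] pursues fairness and robustness through personalization, whereas we study a single shared model.

The closest work is H-nobs [1]. Its error bounds scale with the gradient dissimilarity and do not vanish as $\alpha\to0$. FUSE [7] reports that H-nobs rejects many updates from honest users with high loss, and proposes a different screen. Malkani [8] examines who bears the cost of robustness in small federations.

### 2.2 Byzantine-robust techniques

Tight bounds on error and oracle complexity are known for the average loss under gradient dissimilarity assumptions [9, 10, 11]. Communication lower bounds based on set disjointness are known for agnostic classification [12, 13] and for nonconvex distributed optimization [14]. Each of these results concerns one objective. We know of no earlier result that determines the optimal Byzantine guarantee for a general class of criteria.

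### 2.3 Sources of the techniques

The form of our result follows Raghavendra's theorem [15] that one relaxation is optimal for all constraint satisfaction problems, assuming the Unique Games Conjecture. Our lower bound needs no such assumption.

Our protocol uses the correction argument behind regularity lemmas and multicalibration [16, 17]. The server cannot observe which correction is right, so it enumerates correction sequences, as in [18, 19]. A pooling game with one scenario is a Bayesian persuasion problem [20].

## 3 Proposed framework

### 3.1 Basic setting

**Data division.** There is one server and there are $m$ users. Models lie in a public compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $D$.

**Assumption 1.** *Each honest user $i$ has a convex loss $F_i:\Theta\to[0,1]$, with a subgradient of norm at most $L$ at every point.*

**Byzantine attack.** An unknown set $\mathcal B$ of at most $\alpha m$ users is Byzantine, where $\alpha\in[0,1]$. The honest set is $\mathcal M$. Both sets are fixed before training. Byzantine users know all losses and the entire past, but not future random choices. They may send anything.

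A *protocol* is any randomized exchange of messages after which the server outputs $\hat\theta\in\Theta$. Its *cost* is the largest total number of bits sent by the users when all of them follow it with losses satisfying Assumption 1.

**Fairness criteria.** Fix a benchmark $\theta^*\in\Theta$ and draw a user $i$ uniformly at random. If $i$ is honest, put
$$Z=F_i(\theta^*),\qquad Y=F_i(\hat\theta).$$
Otherwise put $Z=\star$ and ignore $Y$. The law of $(Z,Y)$ is a distribution on $[0,1]^2\cup\{\star\}$, which we call the *outcome*. We use the $\ell_1$ distance on the square, place $\star$ at distance $1$ from all other points, and write $W_1$ for the resulting Wasserstein distance.

**Assumption 2.** *The criterion $\Phi(Z,Y)$ is a real number, defined whenever $\Pr(Z=\star)\le\alpha$, and it is*

- *anonymous: it depends only on the law of $(Z,Y)$;*
- *monotone: $Y\le Y'$ implies $\Phi(Z,Y)\le\Phi(Z,Y')$;*
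- *continuous with respect to $W_1$.*

Larger values mean less fairness. The set of laws is compact, so $\Phi$ is bounded and has a modulus of continuity $\omega$ with $\omega(0+)=0$. In Section 4 we scale $\Phi$ so that $|\Phi|\le1$.

A protocol *guarantees* $v$ if $\mathbb E\,\Phi\le v$ for all honest losses, all attacks and all fixed benchmarks. The expectation is over the run. A typical $\Phi$ is a fair objective at $\hat\theta$ minus the same objective at $\theta^*$.

**Pooling games.** Write $|z|=z$ for $z\in[0,1]$, and $|\star|=1$. A *pooling game* consists of a random *type* $\tau$ and *scenarios* $Z_1,\dots,Z_k$. These are finitely valued random variables, with $Z_a\in[0,1]\cup\{\star\}$ and $\Pr(Z_a=\star)\le\alpha$. For $\lambda$ in the simplex $\Delta_k$, let
$$Y_\lambda=\sum_{a=1}^k\lambda_a\,\mathbb E\big[\,|Z_a|\;\big|\;\tau\big].$$
A strategy is a distribution $\Lambda$ on $\Delta_k$. The *price of robustness* is the supremum of the values of these games:
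$$V=\sup_{\text{games}}\ \min_{\Lambda}\ \max_{a}\ \mathbb E_{\lambda\sim\Lambda}\,\Phi(Z_a,Y_\lambda).\tag{1}$$
The payoff vectors $(\Phi(Z_a,Y_\lambda))_{a\le k}$ form a compact set, so a finitely supported $\Lambda$ attains the minimum.

A type is a group of users whom the server cannot distinguish. A scenario describes who is Byzantine and how the benchmark treats everyone else. For each scenario, the server has a model that averages its losses within every type, and it may mix these models. No domain, loss function or message appears in (1).

### 3.2 Proposed algorithm

**Reports.** When queried at $\theta$, an honest user sends an *$\eta$-accurate report*. This is a pair $(r_i,g_i)$ with
$$r_i\ge\max\{0,F_i(\theta)-\eta\},\qquad \|g_i\|\le L,\qquad r_i+\langle g_i,\theta'-\theta\rangle\le F_i(\theta')\ \ \text{for all }\theta'\in\Theta.$$
The exact loss and subgradient give $\eta=0$. For $0<\eta\le1$, a report needs $O(d\log(2d(1+LD)/\eta))$ bits (Appendix A).

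**Norm-based screening.** Like H-nobs, we screen gradients by their size. We measure size by the asymmetric seminorm $\|g\|_\theta=\max_{\theta'\in\Theta}\langle g,\theta'-\theta\rangle$, and each user's threshold depends on its own reported loss.

---

**Algorithm 1** Screening at $\theta$

1. Collect $(r_i,g_i)$ from every user.
2. Keep a report if $r_i\ge0$, $\|g_i\|\le L$ and $\|g_i\|_\theta\le1-r_i$.
3. Replace every other report, including a missing one, by $(0,0)$.

---

**Candidates.** Fix an integer $n\ge1$. Put $\eta=1/n$, $\mathcal C=\{1/n,2/n,\dots,1,\star\}$ and $K=n+1$.

A *candidate* is a pair $x=(\theta,\pi)$, where $\theta\in\Theta$, each $\pi_i$ is a distribution on $\mathcal C$, and $\frac1m\sum_i\pi_i(\star)\le\alpha$. One can read $\pi_i$ as a belief about user $i$'s benchmark loss. Its mean is $\bar\pi_i=\sum_c\pi_i(c)|c|$. The candidates form a compact convex set $\mathcal X$, which we equip with the Euclidean norm
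$$\|x\|^2=\frac{\|\theta\|^2}{D^2}+\frac1m\sum_i\|\pi_i\|_2^2 .$$
For a linear functional $u$ with gradient $\nabla u$ in this geometry, define
$$\mathbf{Step}(x,u,U)=\mathrm{Proj}_{\mathcal X}\big(x-(\eta/U)\nabla u\big).$$

The procedure $\mathbf{Repair}(x)$ makes the beliefs consistent with the reported losses. It repeats three operations.

1. Collect screened $\eta$-accurate reports at $\theta$, and let $I=\{i:r_i>\bar\pi_i\}$.
2. If $\frac1m\sum_{i\in I}(r_i-\bar\pi_i)\le\eta$, return $x$.
3. Otherwise set $x\leftarrow\mathbf{Step}(x,u,L^2D^2+K)$, where $u(\theta',\pi')=\frac1m\sum_{i\in I}(\langle g_i,\theta'\rangle-\bar\pi_i')$.

The main algorithm treats a list of repaired candidates as a pooling game. After playing it, the server adds a new candidate for each way in which a belief could have been wrong about the result.

---

**Algorithm 2** Fair and Robust Learning for a General Criterion

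**Input:** $\Phi$, $\alpha$, $n$. Put $R=3Kn^2$ and $T=nR$.

1. Choose any $x_0\in\mathcal X$. Start a list $\mathcal S$ with $\mathbf{Repair}(x_0)$, at depth $0$.
2. For $t=1,\dots,T$:
   - (a) Form a pooling game with $\tau$ uniform on the users and one scenario for each $(\theta^a,\pi^a)\in\mathcal S$. Given $\tau=i$, the scenario $Z_a$ has law $\pi_i^a$.
   - (b) Draw $\lambda$ from an optimal strategy. Put $\hat\theta_t=\sum_a\lambda_a\theta^a$, $y_i=\sum_a\lambda_a\bar\pi^a_i$ and $j(i)=\max\{1,\lceil ny_i\rceil\}$.
   - (c) For each sign matrix $s\in\{\pm1\}^{[n]\times\mathcal C}$, let $u_s(\theta,\pi)=\frac1m\sum_{i,c}s_{j(i),c}\,\pi_i(c)$.
   - (d) For each $s$, and each $x$ of depth less than $R$ that was listed in (a), append $\mathbf{Repair}(\mathbf{Step}(x,u_s,K))$ to $\mathcal S$. Its depth is that of $x$ plus one.
3. Output $\hat\theta_t$ for a uniformly random $t\in[T]$.

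---

## 4 Theoretical analysis

We first record what screening and repair achieve, and then state the matching upper and lower bounds.

### 4.1 Preliminaries

Fix $\theta^*$. Put $z_i=F_i(\theta^*)$ for $i\in\mathcal M$ and $z_i=1$ for $i\in\mathcal B$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, Algorithm 1 keeps every honest report. After screening, every user satisfies $0\le r_i\le1$ and*
$$r_i-z_i\le\langle g_i,\theta-\theta^*\rangle.\tag{2}$$

Thus a screened attacker obeys the same inequality as an honest user with benchmark loss $1$, even if its reports contradict each other across rounds.

For an honest user, let $c_i^*$ be the least element of $\{1/n,\dots,1\}$ that is at least $z_i$. For a Byzantine user, let $c_i^*=\star$. The *true candidate* is $x^*=(\theta^*,\pi^*)\in\mathcal X$, where $\pi_i^*$ is the point mass at $c_i^*$.

**Lemma 2.** *Under Assumption 1, Repair stops within $1+3n^2(L^2D^2+K)$ queries from any starting point, and it never increases the distance to $x^*$. Its output satisfies*
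$$\frac1m\sum_{i\in\mathcal M}\big(F_i(\theta)-\bar\pi_i\big)_+\le2\eta.\tag{3}$$

### 4.2 Main theorems

**Achievability.** No attack can force a value above the pooling value. The proof is in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $|\Phi|\le1$. For all $m$, $d$ and $n$, Algorithm 2 guarantees*
$$V+\omega(5/n)+2/n.$$
*Each user sends at most $2^{O(n^5)}(1+L^2D^2)$ reports.*

**Optimality.** The converse holds for protocols with arbitrary messages and unlimited computation. The proof is in Appendix C.

**Theorem 2.** *Suppose that Assumption 2 holds, and let $\varepsilon>0$. There are constants $c,C>0$, depending on $\Phi$, $\alpha$ and $\varepsilon$, such that the following hold for all sufficiently large $m$.*

*(a) There are a domain $\Theta\subset\mathbb R^{2m}$ and bounds with $LD\le C\sqrt m$ for which every protocol that guarantees $V-\varepsilon$ under Assumption 1 has cost at least $2^{cm}$.*

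*(b) If $Y\mapsto\Phi(Z,Y)$ is convex, there is a domain $\Theta\subset[0,1]^m$ on which no protocol of any cost guarantees $V-\varepsilon$, even for the known losses $F_i(\theta)=\theta_i$.*

*In both parts, the Byzantine users simply follow the protocol with losses that satisfy Assumption 1.*

**Observations.** The threshold at $V$ is sharp. On the domains of part (a), the guarantee $V+\varepsilon$ costs $O(m^3\log m)$ bits for fixed $\Phi$ and $\varepsilon$, while $V-\varepsilon$ costs $2^{\Omega(m)}$ bits. Adaptive attacks and static data poisoning have the same threshold.

The two theorems also limit the games needed in (1). The proof of Theorem 1 uses only games with $2^{O(n^5)}$ scenarios. By Theorem 2(a), the supremum over these games is therefore within $\omega(5/n)+2/n$ of $V$.

### 4.3 Discussion

**The range of the criteria.** Assumption 2 is preserved by finite maxima and by continuous nondecreasing transformations. It therefore covers simultaneous requirements and smoothed failure probabilities. The outcome also records the actual Byzantine fraction. Taking $\alpha=1$ and subtracting a continuous target function of this fraction covers guarantees that must adapt to an unknown number of attackers.

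**Why several scenarios are needed.** Let $\alpha=0$, and let $\Phi$ be the larger of the excess mean loss and the excess mean loss of the worst tenth of the users. Every game with one scenario has value $0$, by Jensen's inequality. Now take two types of masses $0.9$ and $0.1$, with $Z_1=(0,1)$ and $Z_2=(\frac12,\frac12)$. The two payoffs are at least $0.4\lambda_2$ and $0.5\lambda_1$, so $V\ge2/9$. Formula (1) thus also measures conflicts between fairness requirements.

**The effects of non-iid data.** In the proof of Theorem 2(a), exponentially many models look equally plausible, and each implicates its own set of users. Locating one that the honest users accept requires solving set disjointness. A server that cannot afford this does essentially no better than averaging many of them, which produces the conditional expectation in (1).

## 5 Evaluation of the price

### 5.1 Setup

For a random variable $X\ge0$, let $X^\downarrow$ be its decreasing rearrangement on $[0,1]$. We regard a vector in $\mathbb R^m$ as a random variable on the users. For $q>0$ and $p=q+1$, define
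$$H_{q,\gamma}(X)=\Big(\int_\gamma^1X^\downarrow(t)^p\,dt\Big)^{1/p},\qquad C_\gamma(X)=\frac1\gamma\int_0^\gamma X^\downarrow(t)\,dt.$$
Here $H_{q,0}$ is the $q$-FFL objective in norm form, and $H_{q,\gamma}$ excuses the worst $\gamma m$ users. The tail average $C_\gamma$, defined for $\gamma>0$, is their mean loss.

A superscript $\circ$ sets Byzantine entries to zero. We study the criteria
$$\Phi(Z,Y)=N'(Y^\circ)-N(Z^\circ)\tag{4}$$
in two cases, each with an associated function $h$ satisfying $h(0)=0$:

- **$q$-FFL:** $N'=H_{q,\gamma}$, $N=H_{q,0}$ and $h(s)=\frac sp\big(\frac q{s+\gamma}\big)^{q/p}$.
- **Tail average:** $N'=N=C_\gamma$ and $h(s)=\frac s{s+\gamma}$.

In both cases, $N$ extends through absolute values to a monotone norm with $N(\mathbf 1)=1$.

### 5.2 Evaluation

For these criteria the list in Algorithm 2 is unnecessary. The server discounts an amount $e_i$ of each reported loss and pays a logarithmic penalty for doing so.

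---

**Algorithm 3** Discounted Fair Gradient Descent

**Input:** $\alpha>0$, $\mu=h'(\alpha)$, $T$, and any $\theta_1\in\Theta$.

1. For $t=1,\dots,T$:
   - (a) Collect screened reports at $\theta_t$.
   - (b) Find $e\in[0,1)^m$ minimizing $N(r-e)-\frac\mu m\sum_i\log(1-e_i)$.
   - (c) Choose $w\ge0$ with $w/m\in\partial N(r-e)$ and $w_i(1-e_i)\le\mu$, with equality whenever $e_i>0$.
   - (d) Set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\frac{D}{L\sqrt T}\cdot\frac1m\sum_iw_ig_i\big)$.
2. Output $\theta_t$ for a uniformly random $t\in[T]$.

---

The weights in (c) exist by the optimality conditions of (b). This fact and the next theorem are proved in Appendix D.

**Theorem 3.** *Suppose that Assumption 1 holds, $\alpha>0$, and honest reports are $\eta$-accurate. For either criterion in (4) and every $m$, Algorithm 3 guarantees*
$$h(\alpha)+LD/\sqrt T+\eta.$$
*Moreover, $V=h(\alpha)$ for $q$-FFL when $\alpha+\gamma\le q/(q+1)$, and for the tail average when $\alpha+\gamma\le1$.*

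The next theorem covers every criterion that is an average over users. Its proof is in Appendix E.

**Theorem 4.** *Suppose that Assumption 2 holds and $\Phi$ is concave as a function of the law. Then games with one scenario suffice in (1). For utilities $b-F_i$ with $b>1$, and for $\alpha\le\frac12$, this gives the last two rows of Table 1.*

Table 1: Exact prices of robustness.

| Criterion | $\Phi$ | $V$ | Range |
|---|---|---|---|
| $q$-FFL | $H_{q,\gamma}(Y^\circ)-H_{q,0}(Z^\circ)$ | $\frac{\alpha}{q+1}\big(\frac q{\alpha+\gamma}\big)^{q/(q+1)}$ | $\alpha>0$, $\alpha+\gamma\le\frac q{q+1}$ |
| Tail average | $C_\gamma(Y^\circ)-C_\gamma(Z^\circ)$ | $\frac\alpha{\alpha+\gamma}$ | $\alpha,\gamma>0$, $\alpha+\gamma\le1$ |
| Nash welfare | $\mathbb E\big[\log\frac{b-Z}{b-Y};\,Z\ne\star\big]$ | $(1-\alpha)\log\frac b{b-\alpha}$ | $\alpha\le\frac12$ |
| Proportional fairness | $\mathbb E\big[\frac{Y-Z}{b-Y};\,Z\ne\star\big]$ | $\frac{\alpha(1-\alpha)}{b-\alpha}$ | $\alpha\le\frac12$ |

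### 5.3 Summary and discussion

With nobody excused, the price of $q$-FFL is of order $\alpha^{1/(q+1)}$. A stronger emphasis on the worst users therefore makes a small attack more costly. For $q=1$ and $\alpha=20\%$, the parameters used in [1], the price is $\sqrt\alpha/2\approx0.224$.

Excusing $\gamma=20\%$ of the users lowers this price to about $0.158$. With unlimited communication, the same excused criterion can be brought arbitrarily close to $0$ (Appendix D). Hence the communication bound in Theorem 2(a) cannot be dropped.

The results have the following limits.

- The lower bounds are asymptotic in $m$ and worst-case over domains. Similar honest data may allow much better guarantees.
- The hard losses in Theorem 2(a) have exponentially many terms. A user whose loss has a short description could send it whole. This caveat does not affect part (b).
- Assumption 2 excludes the variance, which is not monotone, and the loss of the single worst user, which is not $W_1$-continuous.
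- Algorithm 2 identifies the threshold, but its dependence on the accuracy is impractical, and we do not bound the server's computation.

## 6 Conclusion

For bounded convex losses in large networks, pooling games determine the price of Byzantine robustness for every anonymous, monotone and continuous fairness criterion. Polynomial communication attains this price to any fixed accuracy, and subexponential communication cannot improve on it in the worst case. A corresponding classification under a bound on heterogeneity remains open.

# Appendices

## A Proofs of Lemmas 1 and 2

**Finite reports.** Round each coordinate of a subgradient toward zero, to a multiple of $\eta/(3D\sqrt d)$. This does not increase its norm, and it changes the tangent plane by at most $\eta/3$ on $\Theta$. Let $r_i$ be $F_i(\theta)-\eta/3$, rounded down to a multiple of $\eta/3$. If this is negative, send $(0,0)$ instead. In either case the report is $\eta$-accurate and has the stated length.

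**Proof of Lemma 1.** An honest report satisfies $r_i+\|g_i\|_\theta\le\sup_\Theta F_i\le1$, so it is kept. Its defining inequality at $\theta'=\theta^*$ is (2).

Every screened report, including $(0,0)$, satisfies
$$r_i+\langle g_i,\theta^*-\theta\rangle\le r_i+\|g_i\|_\theta\le1 .$$
This gives (2) for Byzantine users. Since $\|g_i\|_\theta\ge0$, it also gives $r_i\le1$. ∎

**Proof of Lemma 2.** Any two candidates have squared distance at most $1+2=3$. Suppose that $\|\nabla u\|^2\le U$ and $u(x)-u(x^*)\ge\eta$. Expanding the square and using that projection is nonexpansive, we obtain
$$\|\mathbf{Step}(x,u,U)-x^*\|^2\le\|x-x^*\|^2-\eta^2/U.\tag{5}$$

A functional $\langle a,\theta\rangle+\frac1m\sum_i\langle b_i,\pi_i\rangle$ has squared gradient norm $D^2\|a\|^2+\frac1m\sum_i\|b_i\|^2$. For the functional in Repair this is at most $L^2D^2+K$. Whenever Repair takes a step, (2) and $|c_i^*|\ge z_i$ give
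$$u(x)-u(x^*)\ge\frac1m\sum_{i\in I}\big(r_i-z_i-\bar\pi_i+|c_i^*|\big)>\eta.$$
By (5), every step reduces the distance to $x^*$, and there are at most $3n^2(L^2D^2+K)$ steps. At termination, (3) follows from the stopping rule and from $F_i(\theta)\le r_i+\eta$ for honest $i$. ∎

## B Proof of Theorem 1

**Communication.** A listed candidate is determined by a sequence of at most $R$ pairs, each consisting of a stage and a sign matrix. Hence
$$|\mathcal S|\le(1+T2^{nK})^R=2^{O(n^5)}.$$
Each candidate needs one call to Repair, so Lemma 2 gives the bound on the reports.

**Tracking one candidate.** Fix the honest losses, the attack and $\theta^*$. For the analysis only, we follow one candidate through the list, starting with the initial one. Suppose that it is $x=(\theta,\pi)$ at stage $t$. After $\lambda$ is drawn, put
$$\delta_t=\sum_{j\in[n]}\sum_{c\in\mathcal C}\Big|\frac1m\sum_{i:\,j(i)=j}\big(\pi_i(c)-\pi_i^*(c)\big)\Big| .$$
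Call the stage *good* if $\delta_t\le\eta$, and *bad* otherwise.

After a good stage we keep $x$. At a bad stage, some sign matrix satisfies $u_s(x)-u_s(x^*)=\delta_t>\eta$, and we move to $\mathbf{Repair}(\mathbf{Step}(x,u_s,K))$. Since $\|\nabla u_s\|^2=K$, inequality (5) and Lemma 2 show that this move reduces the squared distance to $x^*$ by at least $\eta^2/K=3/R$.

After $R$ moves the tracked candidate would equal $x^*$, and no later stage could be bad. Thus there are at most $R$ bad stages. At each of them the tracked candidate has depth less than $R$, so its successor is indeed added to the list.

**The payoff in the game.** Let $Q_t$ be the law of $(Z_a,Y_\lambda)$ at stage $t$, where $a$ is the tracked candidate. Both the list and $a$ are determined before $\lambda$ is drawn. The game has value at most $V$, so
$$\mathbb E\,\Phi(Q_t)\le V.\tag{6}$$

**The actual outcome.** Let $P_t$ be the outcome of $\hat\theta_t$. Convexity of the honest losses and (3) give
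$$\frac1m\sum_{i\in\mathcal M}\big(F_i(\hat\theta_t)-y_i\big)_+\le\sum_a\lambda_a\frac1m\sum_{i\in\mathcal M}\big(F_i(\theta^a)-\bar\pi_i^a\big)_+\le2\eta.$$
Form $P_t'$ by raising each honest output loss to $\max\{F_i(\hat\theta_t),y_i\}$. By monotonicity, $\Phi(P_t)\le\Phi(P_t')$. Let $Q_t^*$ be the empirical law of $(c_i^*,y_i)$. Rounding the benchmark losses costs at most $\eta$, so $W_1(P_t',Q_t^*)\le3\eta$.

Next, move each $y_i$ to the midpoint of its bin, in both $Q_t^*$ and $Q_t$. Each law moves by at most $\eta/2$. The resulting laws differ by at most $\delta_t/2$ in total variation, and the space has diameter $2$. At a good stage we therefore have $W_1(Q_t^*,Q_t)\le2\eta$.

Both $P_t'$ and $Q_t$ give mass at most $\alpha$ to $\star$. Since $|\Phi|\le1$, every stage satisfies
$$\Phi(P_t)\le\Phi(Q_t)+\omega(5\eta)+2\cdot\mathbf 1\{t\text{ is bad}\}.$$
Average over $t$ and take expectations. Inequality (6) and $R/T=1/n$ complete the proof. ∎

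## C Proof of Theorem 2

We use the following result on set disjointness. There are $m$ players, who hold sets $A_1,\dots,A_m\subseteq[M]$ and write on a common blackboard. Either the sets are pairwise disjoint, or they share one element $j^*$ and are otherwise pairwise disjoint. Deciding which case holds with error at most $1/10$ requires $\Omega(M/m^2)$ bits [21]. Public coins can be removed at an additive cost of $O(\log(mM))$ bits and an arbitrarily small constant increase in error [22].

Scale $\Phi$ so that $|\Phi|\le1$. Fix a pooling game $(\tau,Z_1,\dots,Z_k)$ of value at least $V-\varepsilon/2$. Choose $\xi\in(0,1)$ with $\omega(9\xi)+2\xi<\varepsilon/2$, and put $\rho=\xi^3$.

### Step 1: many realizations of each scenario

Assign types $t_1,\dots,t_m$ to the users so that their empirical law tends to the law of $\tau$ as $m\to\infty$. Put
$$\mu_i^a=\mathbb E\big[\,|Z_a|\;\big|\;\tau=t_i\big],\qquad y_i(\lambda)=\sum_a\lambda_a\mu_i^a .$$
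Let $M=\lceil e^{c_0m}\rceil$. For each index $u=(a,j)\in[k]\times[M]$, draw labels $c_i^u$ from the law of $Z_a$ given $\tau=t_i$, and draw $v^u$ uniformly from $\{\pm m^{-1/2}\}^m$. All draws are independent. Put $z_i^u=|c_i^u|$ and $\zeta^u=z^u-\mu^a$.

For a small constant $c_0>0$ and large $m$, we can fix a realization with two properties.

1. For $u\ne u'$, we have $|\langle v^u,v^{u'}\rangle|\le\rho$ and $\frac1m|\langle\zeta^u,\zeta^{u'}\rangle|\le\rho$.
2. For each $u=(a,j)$, the empirical law of $(t_i,c_i^u)$ is within total variation $\xi$ of the law of $(\tau,Z_a)$.

Indeed, each normalized inner product in property 1 is an average of $m$ independent centered variables in $[-1,1]$. Property 2 concerns a fixed number of empirical frequencies for each $u$. By Hoeffding's inequality, each condition fails with probability $e^{-\Omega(m)}$, at a rate independent of $c_0$. There are $O(k^2M^2)$ conditions, so a union bound applies.

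Let $\mathcal B^u$ be the set of users with $c_i^u=\star$, reduced if necessary to $\lfloor\alpha m\rfloor$ users. By property 2, at most $\xi m+1\le2\xi m$ users are removed. For $x\in[0,1]^m$, let $P^u(x)$ be the outcome with Byzantine set $\mathcal B^u$, benchmark losses $z^u$ and output losses $x$. We claim that, for $u=(a,j)$,
$$\frac1m\sum_i\big(y_i(\lambda)-x_i\big)_+\le5\xi\quad\Longrightarrow\quad\Phi(P^u(x))\ge\Phi(Z_a,Y_\lambda)-\omega(9\xi).\tag{7}$$

To prove this, lower $x$ to $\min\{x,y(\lambda)\}$, which does not increase $\Phi$. Replacing this vector by $y(\lambda)$ moves the law by at most $5\xi$. Restoring the removed stars moves it by at most $2\xi$. By property 2, the result is within $2\xi$ of the law of $(Z_a,Y_\lambda)$. This proves (7).

### Step 2: the losses

Let $\Theta\subset\mathbb R^{2m}$ be the convex hull of the points $\theta^u=(z^u,v^u)$. Its diameter is at most $\sqrt{m+4}$. A user who holds $A_i\subseteq[M]$ receives the convex loss
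$$F_i(z,v)=z_i+\sum_{u=(a,j):\ j\notin A_i}(1-z_i^u)\big(\langle v^u,v\rangle-2\rho\big)_+ .$$

For each $\theta=(z,v)\in\Theta$, fix a convex representation $\theta=\sum_u\kappa_u\theta^u$, say the one with least $\|\kappa\|_2$. Property 1 gives $|\langle v^u,v\rangle-\kappa_u|\le\rho$, and hence
$$\kappa_u-3\rho\le\big(\langle v^u,v\rangle-2\rho\big)_+\le\kappa_u.\tag{8}$$
It follows that
$$0\le F_i(\theta)\le\sum_u\kappa_uz_i^u+\sum_u\kappa_u(1-z_i^u)=1.$$
A hinge term is positive only if $\kappa_u>\rho$, so at most $1/\rho$ of them are positive. Thus Assumption 1 holds with $L=1+1/\rho$.

If $j^*$ belongs to every $A_i$, then $F_i(\theta^{(a,j^*)})=z_i^{(a,j^*)}$ for all $i$ and $a$.

### Step 3: a model that misses the common element is pooled

Call $u$ *heavy* for $\theta$ if $\kappa_u\ge\xi^2$, and *light* otherwise. There are at most $\xi^{-2}$ heavy indices. Let $J(\theta)$ be the set of their second coordinates, and put $\lambda_a(\theta)=\sum_j\kappa_{(a,j)}$.

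Consider an intersecting input, and suppose that $j^*\notin J(\theta)$. Then at most $\xi^{-2}$ users have $A_i\cap J(\theta)\ne\emptyset$. For every other user, (8) and $\mu_i^a\le1$ give
$$F_i(\theta)\ge\sum_{u\text{ light}}\kappa_uz_i^u+\sum_{u\text{ heavy}}\kappa_u-3\xi\ \ge\ y_i(\lambda(\theta))+\zeta_i-3\xi,$$
where $\zeta=\sum_{u\text{ light}}\kappa_u\zeta^u$. By property 1,
$$\frac1m\|\zeta\|^2\le\sum_{u\text{ light}}\kappa_u^2+\rho\le2\xi^2.$$
For large $m$, the Cauchy–Schwarz inequality now yields
$$\frac1m\sum_i\big(y_i(\lambda(\theta))-F_i(\theta)\big)_+\le3\xi+\sqrt2\,\xi+\frac{1}{\xi^2m}\le5\xi.\tag{9}$$

### Step 4: proof of part (a)

Suppose that a protocol of cost $B$ guarantees $V-\varepsilon$. Run it on an intersecting input, with all users following it. We claim that
$$\Pr\big(j^*\in J(\hat\theta)\big)>\xi.\tag{10}$$

For every $a$, this same run is a legal execution with Byzantine set $\mathcal B^{(a,j^*)}$ and benchmark $\theta^{(a,j^*)}$. The law of $\lambda(\hat\theta)$ is a strategy in the pooling game, and it does not depend on $a$. Hence some $a$ satisfies
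$$\mathbb E\,\Phi(Z_a,Y_{\lambda(\hat\theta)})\ge V-\varepsilon/2.$$
If (10) failed, then (7) and (9) would show that this execution has expected criterion at least
$$V-\varepsilon/2-\omega(9\xi)-2\xi>V-\varepsilon.$$
This contradicts the guarantee and proves (10).

The players can now solve disjointness. They simulate the protocol $\lceil5/\xi\rceil$ times, writing the users' messages on the blackboard and using public coins for the server. After each run, players 1 and 2 announce which elements of $J(\hat\theta)$ they hold. The players answer "intersecting" if a shared element appears.

They never err on disjoint inputs. By (10), they err with probability at most $e^{-5}$ on intersecting inputs. Therefore
$$\lceil5/\xi\rceil\,(B+2\xi^{-2})+O(\log(mM))\ge\Omega(M/m^2).$$
Since $M=\lceil e^{c_0m}\rceil$, we obtain $B\ge2^{cm}$ for some $c>0$. ∎

### Step 5: proof of part (b)

Let $\Gamma$ be the group of permutations of the users that preserve types. Take
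$$\Theta=\mathrm{conv}\{\sigma z^{(a,1)}:a\in[k],\ \sigma\in\Gamma\},\qquad F_i(\theta)=\theta_i .$$
Let all users follow the protocol. For every pair $(a,\sigma)$, this is a legal execution with benchmark $\sigma z^{(a,1)}$ and Byzantine set $\sigma\mathcal B^{(a,1)}$. Its outcome is $P^{(a,1)}(\sigma^{-1}\hat\theta)$.

Let $\mathsf A$ denote averaging within types, which is the same as averaging over $\Gamma$. For uniform $\sigma$, convexity gives
$$\mathbb E_\sigma\,\Phi\big(P^{(a,1)}(\sigma^{-1}\hat\theta)\big)\ge\Phi\big(P^{(a,1)}(\mathsf A\hat\theta)\big).$$
We can write $\mathsf A\hat\theta=\sum_{a'}\lambda_{a'}\mathsf Az^{(a',1)}$, where $\lambda\in\Delta_k$ depends only on $\hat\theta$.

The quantity $\frac1m\|\mathsf Az^{(a',1)}-\mu^{a'}\|_1$ is the empirical mean of $\pm(|c_i^{(a',1)}|-\mu_i^{a'})$, with one sign for each type. This function lies in $[-1,1]$ and has mean zero under the law of $(\tau,Z_{a'})$. By property 2, the quantity is at most $2\xi$. Hence (7) applies to $x=\mathsf A\hat\theta$.

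Choose $a$ to be a best response to the law of $\lambda$. For some $\sigma$, the expected criterion is then at least $V-\varepsilon/2-\omega(9\xi)>V-\varepsilon$. ∎

## D Proof of Theorem 3

**Properties of the criteria.** In both cases $N'$ is monotone, and
$$N'(X+X')\le N'(X)+N(X')\qquad\text{for }X,X'\ge0.\tag{11}$$
For the tail average this is the triangle inequality. For $q$-FFL, excuse the same mass in $X+X'$ as in $X$ and apply Minkowski's inequality. Applying (11) under a coupling shows that (4) is continuous, so Assumption 2 holds.

Both functions $h$ are increasing and concave. For $q$-FFL, this holds because $h$ is a positive multiple of $(s+\gamma)^{1/p}-\gamma(s+\gamma)^{-q/p}$.

We next show that every $X\in[0,1)^m$ satisfies
$$N'(X)\le h(s),\qquad\text{where }s=\frac1m\sum_i\frac{X_i}{1-X_i}.\tag{12}$$
For the tail average, Jensen's inequality gives $s\ge\gamma\,C_\gamma(X)/(1-C_\gamma(X))$, which rearranges to (12).

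For $q$-FFL, put $y=\min\{X^\downarrow(\gamma),q/p\}$. The function $x^q(1-x)$ increases on $[0,q/p]$ and has its maximum at $q/p$. Every retained value $x$ therefore satisfies $x^p\le y^q(1-y)\frac x{1-x}$. Every excused value is at least $y$. It follows that
$$H_{q,\gamma}(X)^p\le y^q(1-y)\Big(s-\frac{\gamma y}{1-y}\Big)=sy^q-(s+\gamma)y^p .$$
The case $s=0$ is trivial. Otherwise the right side is largest at $y=\frac{qs}{p(s+\gamma)}$, where it equals $h(s)^p$. This proves (12).

**The weights.** The minimum in step (b) exists because the penalty diverges as $e_i\to1$. The minimizer satisfies $e\le r$, since lowering any $e_i>r_i$ to $r_i$ improves the objective.

The optimality conditions give $w/m\in\partial N(r-e)$ with $w_i(1-e_i)\le\mu$, and with equality where $e_i>0$. The subgradient condition means that
$$\frac1m\sum_iw_ix_i\le N(x)\ \text{ for all }x,\quad\text{with equality at }x=r-e.\tag{13}$$
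Since $N$ is a monotone norm of the absolute values and $r-e\ge0$, replacing negative weights by zero preserves all these properties. Thus step (c) is well defined. Taking $x=\mathbf 1$ in (13) shows that $G_t=\frac1m\sum_iw_ig_i$ has norm at most $L$.

**One round.** Put $s=\frac1m\sum_{i\in\mathcal M}\frac{e_i}{1-e_i}$. By Lemma 1 and (13),
$$\begin{aligned}
\langle G_t,\theta_t-\theta^*\rangle&\ge\frac1m\sum_iw_i(r_i-z_i)\\
&=N(r-e)+\frac1m\sum_{i\in\mathcal M}w_ie_i-\frac1m\sum_{i\in\mathcal B}w_i(1-e_i)-\frac1m\sum_{i\in\mathcal M}w_iz_i\\
&\ge N(r-e)+\mu(s-\alpha)-N(Z^\circ).
\end{aligned}$$
The vector $Y_t^\circ$ of honest losses at $\theta_t$ satisfies $Y_t^\circ\le e^\circ+(r-e)+\eta\mathbf 1$. By (11), (12) and the concavity of $h$,
$$N'(Y_t^\circ)\le h(s)+N(r-e)+\eta\le h(\alpha)+\mu(s-\alpha)+N(r-e)+\eta .$$
Combining the two bounds gives
$$N'(Y_t^\circ)-N(Z^\circ)\le h(\alpha)+\eta+\langle G_t,\theta_t-\theta^*\rangle .$$
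For any sequence with $\|G_t\|\le L$, the projected updates in step (d) satisfy $\sum_t\langle G_t,\theta_t-\theta^*\rangle\le LD\sqrt T$ [23]. Averaging over $t$ proves the guarantee.

**The value.** On the domains of Theorem 2(a), Algorithm 3 guarantees $h(\alpha)+\varepsilon$ at polynomial cost for every fixed $\varepsilon>0$. Hence $V\le h(\alpha)$.

For the reverse inequality, take one scenario with $Z\in\{0,\star\}$. Place the entire Byzantine mass $\alpha$ in one type of mass $\ell$, where $\alpha+\gamma\le\ell\le1$. Then $Y=\alpha/\ell$ on an honest mass $\ell-\alpha$, and $Y=0$ for all other honest users.

- For the tail average, $\ell=\alpha+\gamma$ gives payoff $\alpha/(\alpha+\gamma)=h(\alpha)$.
- For $q$-FFL, $\ell=(\alpha+\gamma)p/q$ gives payoff $\frac\alpha\ell(\ell-\alpha-\gamma)^{1/p}=h(\alpha)$.

In the stated ranges both choices satisfy $\ell\le1$. ∎

**Unlimited communication.** Let $\gamma\ge\alpha$. Every user reports its loss, to within $\eta$, on a finite $(\eta/L)$-net of $\Theta$. The server outputs the net point that minimizes $H_{q,\gamma}$ of all $m$ reports, as in least trimmed estimation [24].

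At the net point nearest to $\theta^*$, excusing the Byzantine reports gives a value of at most $H_{q,0}(Z^\circ)+2\eta$. At the output, setting those reports to zero can only lower the value. This protocol therefore guarantees $3\eta$ for the $q$-FFL criterion, as claimed in Section 5.3.

## E Proof of Theorem 4

By the minimax theorem, the value of a pooling game equals
$$\max_{\nu\in\Delta_k}\ \min_{\lambda\in\Delta_k}\ \sum_a\nu_a\Phi(Z_a,Y_\lambda).$$
Fix a maximizing $\nu$, take $\lambda=\nu$, and draw $A\sim\nu$ independently of the game. By concavity in the law, the value is at most $\Phi(Z_A,Y_\nu)$. Moreover, $Y_\nu=\mathbb E[\,|Z_A|\mid\tau]$ and $\Pr(Z_A=\star)\le\alpha$. This upper bound is therefore the value of the game whose only scenario is $Z_A$.

The last two criteria of Table 1 are linear in the law and satisfy Assumption 2, so one scenario suffices. Consider a type with Byzantine proportion $x<1$ and mean honest benchmark loss $z$. On this type $Y=x+(1-x)z$, and
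$$\frac{b-Y}{b-z}=1-x\,\frac{1-z}{b-z}\ge1-\frac xb .$$
Using Jensen's inequality for the logarithm, the contribution of this type per unit mass is at most
$$\psi_1(x)=(1-x)\log\frac b{b-x}\qquad\text{and}\qquad\psi_2(x)=\frac{x(1-x)}{b-x}$$
for Nash welfare and proportional fairness, respectively. A type with $x=1$ contributes zero, which agrees with both formulas.

Both functions are concave on $[0,1]$, since
$$\psi_1''(x)=-\frac2{b-x}+\frac{1-x}{(b-x)^2}<0,\qquad\psi_2''(x)=-\frac{2b(b-1)}{(b-x)^3}<0 .$$
Both are nondecreasing on $[0,\frac12]$, since there
$$\psi_1'(x)\ge\frac{1-2x}{b-x}\ge0,\qquad\psi_2'(x)=1-\frac{b(b-1)}{(b-x)^2}\ge0 .$$
The mean of $x$ over the types is at most $\alpha\le\frac12$. Jensen's inequality therefore bounds the two prices by $\psi_1(\alpha)$ and $\psi_2(\alpha)$. A single type with $\Pr(Z=\star)=\alpha$ and $Z=0$ otherwise attains both bounds. ∎
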